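# Information-Theoretically Optimal Completion of Open-World Prompts on Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt consisting of positive and negative comparisons usually leaves many partial orders possible. We determine, for every such prompt and up to an absolute constant factor, how many further comparisons a learner must request in expectation to identify the target. If $N$ posets are consistent with the prompt, the answer is $\Theta(\log N)$. A single randomized algorithm attains this bound for every prompt and every target. It never errs, runs in expected polynomial time, and has no additive query cost depending on the size of the universe. This is the counterpart, for partially ordered targets, of the Kahn–Saks and Kahn–Kim theorems on sorting under partial information. The classical explanation for such a bound, the existence of a balanced comparison, fails here: for every $\varepsilon>0$ we construct an ambiguous prompt in which every query has a label shared by all but an $\varepsilon$ fraction of the consistent posets. The upper bound instead rests on a sampling inequality for products of posets. We also obtain a bound with leading constant one under an arbitrary background theory.

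## 1 Introduction

Ansari, Dutta, and Das [2] model in-context learning of a partial order by the set of posets consistent with a prompt. They show how to decide whether a comparison is forced true, forced false, or ambiguous. They also characterize the number of labels needed by a teacher who knows the target. Their results suggest a question about the learner, who does not know it: given an ambiguous prompt, how many more labels must be requested, and which ones?

If $N$ posets remain possible, at least $\log_2N$ binary answers are needed on average. When the target is promised to be a linear order, the corresponding bound is attainable up to a constant factor, because some comparison always splits the candidates into two parts of comparable size [16]. For a general poset, a negative answer does not establish the reverse comparison. Moreover, two comparisons that are individually possible may be jointly impossible. We show that these effects destroy balance, but that the counting bound remains attainable.

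**Contributions.** (1) Our main result, Theorem 9, completes every satisfiable prompt with $O(\log N)$ expected queries in expected polynomial time. (2) Theorem 3 shows that no analogue of the $1/3$–$2/3$ conjecture holds for open-world prompts, with any positive constant in place of $1/3$. (3) Theorem 10 treats an arbitrary background theory. If it leaves $N'$ candidates, then $\log_2N'+O(d)$ expected queries suffice, where $d$ is the VC dimension of the open-world version space. For every prompt, the order of the additive term is optimal.

**Overview.** We first fix the model and construct prompts without balanced queries. The next two sections prepare the algorithm, which inserts elements in random order. Each new element is located relative to a sparse sample of its predecessors in that order, and its remaining ambiguous comparisons are then asked directly. Section 5 bounds the cost of the first step and Section 6 the cost of the second. Section 7 combines them.

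## 2 Related Work and Positioning

**Sorting under partial information.** Fredman [7] showed that a linear order on $n$ elements from a known family of size $N$ can be identified with $\log_2N+2n$ comparisons. For the linear extensions of a poset, Kahn and Saks [16] obtained $O(\log N)$ through balanced pairs, following Linial's theorem for width two [18]. Kahn and Kim [15] attained this order in polynomial time. Recent work improves the running time [9, 22] and the balance constant [1]. In all these results the target is linear.

**Learning a poset.** Faigle and Turán [6] introduced poset sorting, including the strategy of inserting elements by searching for ideals. Daskalakis et al. [4] proved the optimal bound $O(n(w+\log n))$ for targets of width at most $w$, and Jiang et al. [14] studied restricted query graphs. Heitzig [13] determined the average cost for the empty prompt. Liang et al. [17] combined active learning of partial orders with inference from known labels. These bounds are not expressed in terms of the number of completions of a given prompt. General bounds for membership queries multiply $\log N$ by an extended teaching dimension [12].

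**Ideal search.** The closest earlier theorem is due to Linial and Saks [19]. An unknown ideal of a known poset with $N$ ideals can be found with $O(\log N)$ queries, since a balanced query always exists. This is the case of our problem in which the prompt fixes everything except the elements below one new maximal element.

## 3 Formal Model

We use the model of [2]. Let $U$ be a known set of $n$ elements. A *prompt* is a pair $\mathcal D=(\mathcal D^+,\mathcal D^-)$ of subsets of $U^2$. Its *version space* $\mathcal V(\mathcal D)$ consists of the partial orders on $U$ that contain $\mathcal D^+$ and avoid $\mathcal D^-$. All prompts are assumed satisfiable, meaning that this set is nonempty. A *background theory* is a class $\mathcal B$ of posets on $U$, and $\mathcal V_{\mathcal B}(\mathcal D)=\mathcal V(\mathcal D)\cap\mathcal B$.

A pair is *ambiguous* if two members of $\mathcal V(\mathcal D)$ disagree on it, and *identified* otherwise. Let $R=\operatorname{TC}(\mathcal D^+)$ be the reflexive transitive closure. The *rectangle* of $(a,b)$ is $\{(x,y):xRa,\ bRy\}$. By the trichotomy of [2], $(a,b)$ is ambiguous exactly when $a,b$ are incomparable in $R$ and its rectangle avoids $\mathcal D^-$. This can be tested in polynomial time.

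A *completion algorithm* receives $\mathcal D$ and may ask whether $a\preceq b$ in an unknown target $P\in\mathcal V(\mathcal D)$. It may use randomness but must always output $P$. The target is fixed in advance, and $\preceq$ denotes its order. A pair is *true* if it lies in $P$ and *false* otherwise.

Logarithms are binary. A set $E\subseteq U^2$ is *shattered* if each of its subsets equals $P'\cap E$ for some $P'\in\mathcal V(\mathcal D)$. Put
$$L=\log|\mathcal V(\mathcal D)|,\qquad d=\max\{|E|:E\text{ is shattered}\}.$$
Then $d\le L$.

**Proposition 1 (Counting bound).** *Every completion algorithm asks at least $L$ queries in expectation for some target.*

*Proof.* Fix the random choices. The answer strings of the possible targets form a prefix-free code, so their average length is at least $L$. Now average over the random choices. ∎

An *ideal* of a finite poset $Q$ is a downward-closed subset. Write $w(Q)$ for the width of $Q$, and $\iota(Q)$ for the logarithm of its number of antichains. Ideals and up-sets are each equinumerous with antichains, and $w\le\iota$. Both parameters are monotone under induced subposets and subadditive under unions. They are additive over mutually incomparable parts.

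We use Dilworth's theorem and Daykin's inequality [5]. The latter states that subsets $\mathcal F,\mathcal G$ of a finite distributive lattice satisfy
$$|\mathcal F|\,|\mathcal G|\le|\mathcal F\vee\mathcal G|\,|\mathcal F\wedge\mathcal G|,$$
where the sets on the right consist of all pairwise joins and meets.

**Lemma 2 (Random ideals).** *Let $J$ be a random ideal of $Q$ that contains each element with probability at most $\varepsilon$. Then $\mathbb E f(J)\le\varepsilon f(Q)$ for $f\in\{\iota,w\}$. The same holds for random up-sets.*

*Proof.* Partition $Q$ into $w(Q)$ chains. The ideal $J$ meets a chain only if it contains its least element. This proves the claim for $w$.

Let $z_1,z_2,\ldots$ be a linear extension of $Q$, with initial segments $Q_i$. If $z_i\in J$, apply Daykin's inequality to the ideals contained in $J\cap Q_i$ and those contained in $Q_{i-1}$. It gives
$$\iota(J\cap Q_i)-\iota(J\cap Q_{i-1})\le\iota(Q_i)-\iota(Q_{i-1}).$$
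If $z_i\notin J$, the left side is zero. Take expectations and sum over $i$. The statement for up-sets follows by duality. ∎

## 4 Prompts Without Balanced Queries

**Theorem 3 (Failure of balance).** *For every $\varepsilon>0$ there is a prompt with $|\mathcal V(\mathcal D)|\ge2$ such that a uniformly random $P\in\mathcal V(\mathcal D)$ satisfies*
$$\Pr[x\preceq y]\notin[\varepsilon,1-\varepsilon]\qquad\text{for all }x,y\in U.$$

*Proof.* We arrange that almost every completion belongs to one of $K$ symmetric families, and that each query has the same answer throughout all but two families.

*Construction.* Fix an integer $K>2/\varepsilon$ with $K\ge3$, and put $s=2K+1$. For $i,j\in[s]$, write $i\to j$ if $j-i$ is congruent modulo $s$ to one of $1,\ldots,K$. This defines a tournament. Every arc $i\to j$ lies on a directed triangle, with third vertex $i+K+1$.

A *site* is a pair $(c,i)\in[K]\times[s]$, with *class* $c$ and *type* $i$. Write $(c,i)\to(c',j)$ if $i\to j$ and $c\ne c'$. Let $t$ be a large integer and put $H=t^{2s}$. Asymptotic notation refers to $t\to\infty$.

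Each site $v$ of type $i$ has two disjoint blocks $A_v,B_v$. Each block has $t^{2(s-i)}$ layers. A layer is an antichain of size $t^i$ and lies entirely below the next layer. Let $U$ be the disjoint union of the blocks. Let $R$ consist of the orders within blocks and all products $B_u\times A_v$ with $u\to v$. This is a partial order.

Set $\mathcal D^+=R$. Let $\mathcal D^-$ contain every pair that lies neither in $R$ nor in the rectangle of a pair from some $A_v\times B_v$. Every permitted pair outside $R$ then belongs to a product of one of four kinds:

1. $A_v\times B_v$;
2. $A_u\times A_v$, where $u\to v$;
3. $B_u\times B_v$, where $u\to v$;
4. $B_u\times A_v$, where $u\to v'\to v$ for some site $v'$.

In kinds 2–4, the two blocks have different types.

*Typical completions.* Call $v$ *active* if $P$ meets $A_v\times B_v$. If $u\to v$ and both are active, transitivity produces a forbidden pair in $A_u\times B_v$. Hence any two active sites share a class or a type. It follows that all active sites have one class or all have one type. There are therefore at most $s-1$ active sites unless they form a whole class.

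Consider two blocks of types $i\ge j$, and fix either direction between them. Each of the $H/t^i$ elements of the first block is related to an ideal or an up-set of the second, for which there are at most $t^{2s}2^{t^j}$ choices. The logarithm of the number of possible restrictions of $P$ to this product is thus at most
$$\frac H{t^i}\,(t^j+2s\log t).$$
This is $(1+o(1))H$ if $i=j$ and $o(H)$ otherwise. The number of blocks is fixed. Consequently, at most $2^{(s-1+o(1))H}$ completions have fewer than $s$ active sites.

For a lower bound on the number of all completions, fix a class. Each of its sites $v$ has $H$ pairs in $A_v\times B_v$ whose endpoints lie in equally numbered layers. Choose any subset of these $sH$ pairs and add their rectangles to $R$. No path in the union of $R$ and the chosen pairs uses a chosen pair more than once in total, since the class contains no arc. The result is therefore a completion. None of the $sH$ pairs lies in another's rectangle, so we obtain $2^{sH}$ distinct completions.

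Thus the active sites form a whole class with probability $1-o(1)$. By symmetry, each particular class has probability at most $1/K$.

*Answers to queries.* Let $(x,y)$ lie in one of the four kinds of product. Suppose that the active sites form a class $c$ different from the classes of $x$ and $y$. In kind 1, the pair is false.

In kinds 2 and 3, let $i\to j$ be the types of $u$ and $v$. Choose $l$ with $j\to l\to i$, and take $a\preceq b$ witnessing that $v^*=(c,l)$ is active. In kind 2 we have $a\preceq b\preceq x$, so $x\preceq y$ would give a forbidden pair in $A_{v^*}\times A_v$. In kind 3 we have $y\preceq a\preceq b$, so it would give a forbidden pair in $B_u\times B_{v^*}$. In both cases $(x,y)$ is false.

In kind 4, take the site of class $c$ with the same type as $v'$. Its activity gives $x\preceq a\preceq b\preceq y$, so the pair is true.

In each case the answer is independent of $c$. Every pair therefore has a label of probability at least $1-2/K-o(1)$, uniformly over pairs. This exceeds $1-\varepsilon$ for large $t$. ∎

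**Why ideal search is not enough.** One could order the ambiguous pairs by rectangle containment and regard the target as an unknown ideal. In this example that poset has width at least $KsH$, whereas $L=(1+o(1))sH$. The resulting bound can exceed $L$ by an arbitrarily large factor.

## 5 Sampling in Products of Posets

Call a subset of a poset *convex* if it has the form $F\setminus F'$ for up-sets $F'\subseteq F$. Intersections of convex sets are convex. For $\Omega\subseteq X\times Z$, the *row* of $x$ is $\Omega_x=\{z:(x,z)\in\Omega\}$.

If chains in $\Omega$ pass through $k$ rows, the sum of the row widths can be $k$ times the width of $\Omega$. The next lemma shows that sampling the columns reduces this loss, for both $w$ and $\iota$.

**Lemma 4 (Product sampling inequality).** *Let $X,Z$ be finite posets and let $\Omega\subseteq X\times Z$ be convex. Suppose that $\rho:\Omega\to\mathbb Z$ is order-preserving, takes values among $k$ consecutive integers, and is strictly increasing on comparable elements of different rows. Let $r\ge1$ be a power of two, and let $Y$ contain each element of $Z$ independently with probability $1/r$. Then, for $f\in\{\iota,w\}$,*
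$$\sum_{x\in X}\mathbb E f(\Omega_x\cap Y)\le\Bigl(2+\frac kr\log(2r)\Bigr)f(\Omega).$$

*Proof.* Write $\Omega=F\setminus F'$. Let $\mathcal H(m)$ be the distributive lattice of order-preserving maps
$$Z\to\{-\infty,0,1,\ldots,m-1,+\infty\}.$$
Let $\mathcal H_x(m)$ consist of the maps that equal $-\infty$ exactly where $(x,z)\notin F$ and equal $+\infty$ exactly where $(x,z)\in F'$. These correspond bijectively to the order-preserving maps $\Omega_x\to\{0,\ldots,m-1\}$. If $x'\le x$, $h'\in\mathcal H_{x'}(m)$, and $h\in\mathcal H_x(m)$, then
$$h\wedge h'\in\mathcal H_{x'}(m),\qquad h\vee h'\in\mathcal H_x(m).\tag{1}$$

*Choosing the rows compatibly.* We use Topkis's monotone selection argument [23]. Let $G$ be supermodular on $\mathcal H(m)$, meaning that
$$G(h)+G(h')\le G(h\vee h')+G(h\wedge h').$$
If $h'$ and $h$ in (1) maximize $G$ on their respective sets, then $h\vee h'$ also maximizes $G$ on $\mathcal H_x(m)$. Taking $x'=x$ shows that there is a greatest maximizer $h_x$. Taking $x'\le x$ then gives $h_{x'}\le h_x$.

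Partition $\Omega$ into cells
$$C(x,a,b)=\{(x,z)\in\Omega:h_x(z)=a,\ \rho(x,z)=b\}.$$
Both $h_x(z)$ and $\rho(x,z)$ are order-preserving on $\Omega$. Two comparable elements with the same sum $a+b$ therefore have the same $a$ and $b$, and hence the same $x$. So distinct cells with a common sum are mutually incomparable. There are at most $m+k-1$ sums, which gives
$$\sum_{x,a,b}f(C(x,a,b))\le(m+k-1)f(\Omega).\tag{2}$$

Fix a partition $Z=Y_1\sqcup\cdots\sqcup Y_r$. We apply (2) with two choices of $G$.

*The parameter $\iota$.* For $h\in\mathcal H(m)$, put
$$\Phi(h)=\{g\in\mathcal H(2m):\lfloor g/2\rfloor=h\},$$
where infinite values are left unchanged. The map $g\mapsto\lfloor g/2\rfloor$ preserves joins and meets. By Daykin's inequality, $G(h)=\log|\Phi(h)|$ is supermodular.

A member of $\Phi(h)$ is specified by choosing, in each finite level of $h$, an up-set on which it is odd. Thus
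$$G(h_x)=\sum_{a=0}^{m-1}\iota(h_x^{-1}(a))\le\sum_{a,b}\iota(C(x,a,b)).$$
The sets $\Phi(h)$ with $h\in\mathcal H_x(m)$ partition $\mathcal H_x(2m)$, and $\Phi(h_x)$ is a largest one. Hence (2) yields
$$\sum_x\bigl(\log|\mathcal H_x(2m)|-\log|\mathcal H_x(m)|\bigr)\le(m+k)\iota(\Omega).$$
Sum over $m=1,2,4,\ldots,r$. Since $|\mathcal H_x(1)|=1$,
$$\sum_x\log|\mathcal H_x(2r)|\le(2r+k\log(2r))\,\iota(\Omega).\tag{3}$$

Given antichains $A_i\subseteq\Omega_x\cap Y_i$, define an order-preserving map on $\Omega_x$ by
$$g(z)=|\{i:\text{some element of }A_i\text{ is at most }z\}|\in\{0,\ldots,r\}.$$
The antichains can be recovered from $g$ along a linear extension. Indeed, $z\in Y_i$ belongs to $A_i$ exactly when $g(z)$ exceeds the number of antichains having an element strictly below $z$. Therefore
$$\sum_i\iota(\Omega_x\cap Y_i)\le\log|\mathcal H_x(2r)|.$$
By (3), the sum of the left side over $x$ is at most $(2r+k\log(2r))\iota(\Omega)$.

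*The parameter $w$.* Take $m=r+1$. Say that $h$ *rises* at $z$ if $h(z)$ is finite and $h(z')<h(z)$ for all $z'<z$. Let $G(h)$ count these points.

If both $h$ and $h'$ rise at $z$, so do their join and meet. If only $h$ does, then the join rises when $h(z)>h'(z)$, and the meet rises otherwise. Hence $G$ is supermodular.

Choose a maximum antichain in each $\Omega_x\cap Y_i$, and let $T$ be their union. For $z\in\Omega_x$, let $h(z)\le r$ be the largest size of a chain in $\{y\in T:y\le z\}$. The corresponding member of $\mathcal H_x(r+1)$ rises at every point of $T$, so $|T|\le G(h_x)$. The rising points of $h_x$ within any cell form an antichain. By (2),
$$\sum_x\sum_i w(\Omega_x\cap Y_i)\le\sum_xG(h_x)\le(r+k)w(\Omega).$$

Finally, choose the partition by assigning independent uniform colors to $Z$. Each $Y_i$ has the distribution of $Y$. Taking expectations and dividing by $r$ proves both bounds. ∎

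We now fix a prompt $\mathcal D$ and a target $P$. For $Z\subseteq U$, let $\mathcal D[Z]$ be $\mathcal D$ together with all the labels of $P$ on $Z\times Z$. Order $(U\setminus Z)\times Z$ by
$$(x',z')\sqsubseteq(x,z)\iff xRx'\text{ and }z'\preceq z.$$
This is a product order, and every member of $\mathcal V(\mathcal D[Z])$ meets it in an up-set. Let $\Omega_Z$ be the set of its pairs that are ambiguous under $\mathcal D[Z]$. It is the union of these up-sets minus their intersection, so it is convex.

**Lemma 5 (Comparisons with a known subposet).** *For every $Z$, we have $\iota(\Omega_Z)\le L$ and $w(\Omega_Z)\le d$.*

*Proof.* Let $R'$ be the reflexive transitive closure of the positive part of $\mathcal D[Z]$. We first observe that
$$y\in Z,\quad yR'x,\quad (x,z)\in\Omega_Z\quad\Longrightarrow\quad yR'z.\tag{4}$$
Indeed, some completion contains $(x,z)$ and hence $(y,z)$, and the label of $(y,z)$ is part of $\mathcal D[Z]$.

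For an antichain $A\subseteq\Omega_Z$, let $P_A$ be the union of $R'$ and the $R'$-rectangles of the pairs in $A$. Each rectangle lies in a completion of $\mathcal D[Z]$, so $P_A$ violates no negative label.

Composing a rectangle pair with an $R'$-pair stays in that rectangle. If a pair in the rectangle of $(x_1,z_1)$ is followed by one in the rectangle of $(x_2,z_2)$, then $z_1R'x_2$. By (4), their composite lies in the first rectangle. Thus $P_A$ is transitive.

A failure of antisymmetry would give $(z,x)\in P_A$ for some $(x,z)\in A$. By (4), every pair of $P_A$ starting in $Z$ lies in $R'$. We would have $zR'x$, contradicting the ambiguity of $(x,z)$. Hence $P_A\in\mathcal V(\mathcal D)$.

Suppose that $(x,z)\in\Omega_Z$ lies in the rectangle of $(x',z')\in A$. Then $xR'x'$ and $z'\preceq z$. If $xRx'$ failed, there would be $y\in Z$ with $xR'yR'x'$. Then (4) would give $xR'z$, a contradiction. So $P_A\cap\Omega_Z$ is exactly the up-set generated by $A$.

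Distinct antichains therefore give distinct completions. Applying the construction to the subsets of an antichain shows that it is shattered. ∎

Give the elements of $U$ independent levels $\ell(x)\in\{0,1,\ldots\}$ with $\Pr[\ell(x)\ge j]=2^{-j}$, as in a skip list [21]. Put
$$Z_j=\{x:\ell(x)\ge j\},\qquad Y_j=Z_{j+2+\lfloor j/5\rfloor}.$$
For $x\notin Z_{j+1}$, let
$$Q_x^j=\{z\in Y_j:(x,z)\text{ is ambiguous under }\mathcal D[Z_{j+1}]\},$$
ordered by $P$. Write $Q_x=Q_x^{\ell(x)}$.

**Proposition 6 (Total size of the sampled searches).**
$$\mathbb E\sum_x\iota(Q_x)\le336L,\qquad \mathbb E\sum_xw(Q_x)\le336d.$$

*Proof.* Let $(f,\Lambda)$ be $(\iota,L)$ or $(w,d)$. Given $\ell(x)\le j$, the poset $Q_x^j$ depends only on the other levels, and $\ell(x)=j$ has probability at most $2^{-j}$. Therefore
$$\mathbb E\sum_xf(Q_x)\le\sum_{j\ge0}2^{-j}\,\mathbb E\sum_{x\notin Z_{j+1}}f(Q_x^j).\tag{5}$$

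Fix $j$ and condition on $Z=Z_{j+2}$. Put $k=2^{j+2}$ and $r=2^{\lfloor j/5\rfloor}$. Each element of $Z$ belongs to $Y_j$ with probability $1/r$. Each element outside $Z$ belongs to $Z_{j+1}$ with probability at least $1/k$. All these events are independent.

For $(x,z)\in(U\setminus Z)\times Z$, define
$$S(x,z)=\begin{cases}\{y:xRy,\ y\preceq z\}&\text{if }x\preceq z,\\ \{y:yRx,\ y\not\preceq z\}&\text{if }x\not\preceq z.\end{cases}$$
This set contains $x$. Put $\rho=|S|$ on true pairs and $\rho=-|S|$ on false pairs.

Suppose $(x',z')\sqsubseteq(x,z)$. If both pairs are true, then $S(x',z')\subseteq S(x,z)$. If both are false, the inclusion is reversed. When $x\ne x'$ these inclusions are strict, as witnessed by $x$ and $x'$ respectively. In the only remaining case, $\rho$ passes from negative to positive. Thus $\rho$ is order-preserving, and strictly so between different rows.

For $i\ge0$ and each sign, let
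$$\Omega^{\pm,i}=\{(x,z)\in\Omega_Z:ik<\pm\rho(x,z)\le(i+1)k\}.$$
These convex sets partition $\Omega_Z$, and each satisfies the hypotheses of Lemma 4.

Say that $(x,z)$ *survives* if $S(x,z)\cap Z_{j+1}=\varnothing$. If $z\in Q_x^j$, then $(x,z)$ lies in $\Omega_Z$ and survives. Otherwise the label of $(y,z)$, for some $y\in S(x,z)\cap Z_{j+1}$, would identify it.

The survivors in a row of $\Omega^{+,i}$ form an ideal, and those in a row of $\Omega^{-,i}$ form an up-set. Given $Y_j$, each of these pairs survives with probability at most $(1-1/k)^{ik}\le\mathrm e^{-i}$. Apply subadditivity, then Lemma 2 with $Y_j$ fixed, and then Lemmas 4 and 5:
$$\mathbb E\sum_{x\notin Z_{j+1}}f(Q_x^j)\le\sum_{\pm,\,i}\mathrm e^{-i}\sum_x\mathbb Ef(\Omega^{\pm,i}_x\cap Y_j)\le4\Bigl(2+\frac kr\log(2r)\Bigr)\Lambda.$$
Substituting in (5) bounds the total by
$$\Lambda\sum_{j\ge0}\Bigl(8\cdot2^{-j}+16\,\frac{1+\lfloor j/5\rfloor}{2^{\lfloor j/5\rfloor}}\Bigr)=336\Lambda.\qquad∎$$

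## 6 Comparisons with Few Witnesses

For distinct $a,b$, define the *witness set*
$$W(a,b)=\begin{cases}\{y:a\preceq y\preceq b\}&\text{if }a\preceq b,\\ \{y:y\preceq a,\ y\not\preceq b\}\cup\{y:b\preceq y,\ a\not\preceq y\}&\text{if }a\not\preceq b.\end{cases}$$
It contains $a$ and $b$. If all comparisons of some other witness with $a$ and $b$ are known, then transitivity identifies $(a,b)$.

We count the ambiguous pairs with few witnesses by random sampling, in the manner of Clarkson and Shor [3]. The application requires an exponent strictly below two.

**Proposition 7 (Few-witness bound).** *For every positive integer $M$, at most $12M^{3/2}d$ pairs $q$ are ambiguous under $\mathcal D$ and satisfy $|W(q)|\le M$.*

*Proof.* *True pairs.* Fix $m\le M$ and consider the true ambiguous pairs with exactly $m$ witnesses. For any subset $A$ of them, $\operatorname{TC}(R\cup A)\subseteq P$ is a completion. Suppose it contains such a pair $(a,b)$. A path from $a$ to $b$ uses some $(a',b')\in A$, and $W(a',b')\subseteq W(a,b)$. These intervals have equal size, so $(a,b)=(a',b')$. The pairs with $m$ witnesses are therefore shattered. Summing over $m$, there are at most $Md$ true pairs to count.

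*False pairs.* Let $E$ be the set of false ambiguous pairs with at most $M$ witnesses. Order $E$ by implication: $(a',b')$ *implies* $(a,b)$ if $aRa'$ and $b'Rb$. In that case
$$W(a,b)\subseteq W(a',b').\tag{6}$$
The inclusion is strict for distinct pairs, because $a'\notin W(a,b)$ if $a'\ne a$, and $b'\notin W(a,b)$ if $b'\ne b$. Hence $E$ is a union of at most $M$ antichains.

For $X\subseteq U$, call $(c,b)\in E$ *isolated* if $W(c,b)\cap X=\{c\}$. Put
$$E_X=\{(a,b)\in E:aRc\text{ for some isolated }(c,b)\}.$$

**Claim.** *Every antichain in $E_X$ is shattered.*

Take $(a_1,b_1),(a_2,b_2)\in E_X$ with $b_1Ra_2$, and let $(c_1,b_1),(c_2,b_2)$ be associated isolated pairs. Then $b_1Rc_2$. Since $(c_1,b_1)$ is ambiguous, $c_1\ne c_2$. Now $c_2\notin W(c_1,b_1)$ forces $c_1\preceq c_2$, and then $c_1\notin W(c_2,b_2)$ forces $c_1\preceq b_2$. Thus
$$c_1\prec c_2,\qquad c_1\preceq b_2.\tag{7}$$

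Let $A\subseteq E_X$. The first relation in (7) excludes any cycle in $R\cup A$ through a pair of $A$. Consider a path from $x$ to $y$ using pairs $(a_1,b_1),\ldots,(a_s,b_s)$ of $A$ in that order. If $s\ge2$, then
$$x\preceq c_1\preceq\cdots\preceq c_{s-1}\preceq b_s\preceq y,$$
so $(x,y)\in P$. The same conclusion holds if $s=0$. If $s=1$, then $(x,y)$ lies in the rectangle of an ambiguous pair. In no case is it in $\mathcal D^-$.

Hence $\operatorname{TC}(R\cup A)$ is a completion, and each pair of $E$ that it contains is implied by a single member of $A$. Letting $A$ range over the subsets of an antichain proves the claim. In particular, $|E_X|\le Md$.

Now put each element in $X$ independently with probability $1/(2M)$. A fixed set of size at most $2M$ meets $X$ in exactly one prescribed element with probability at least $1/(2\mathrm eM)$. For $q=(a,b)\in E$, let
$$T(q)=\{c:aRc,\ (c,b)\in E\}.$$

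First suppose $|T(q)|\ge\sqrt M$, and choose $T'\subseteq T(q)$ of size $\lceil\sqrt M\rceil$. The events
$$X\cap(T'\cup W(c,b))=\{c\},\qquad c\in T',$$
are disjoint, and each implies $q\in E_X$. So $\Pr[q\in E_X]\ge1/(2\mathrm e\sqrt M)$. Since $|E_X|\le Md$, there are at most $2\mathrm eM^{3/2}d$ such pairs.

Next, let $E'_X$ consist of the pairs $q=(a,b)\in E$ with $|T(q)|<\sqrt M$ and $W(q)\cap X=\{b\}$. Reversing the prompt and target preserves witness sets, so the claim applied to the reversal shows that $E'_X$ has width at most $d$.

By (6), comparable pairs in $E'_X$ have the same second coordinate. The first coordinates along a chain therefore lie in $T(q)$, where $q$ is its weakest pair. Every chain has fewer than $\sqrt M$ elements, and so $|E'_X|\le\sqrt M\,d$. Each pair with $|T(q)|<\sqrt M$ belongs to $E'_X$ with probability at least $1/(2\mathrm eM)$. There are again at most $2\mathrm eM^{3/2}d$ such pairs.

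The total is at most $(1+4\mathrm e)M^{3/2}d\le12M^{3/2}d$. ∎

## 7 Optimal Prompt Completion

We use the following form of Gilbert–Moore search [8]. Suppose an unknown initial segment of a chain has length $\theta$ in a known set $\Theta$, and let $\pi$ be a positive probability distribution on $\Theta$. Then $\theta$ can be found with at most
$$\log(1/\pi_\theta)+2\tag{8}$$
membership queries. For rational $\pi$, the search takes polynomial time.

We also need a subroutine for ideal search. The Linial–Saks theorem would suffice for the query bound. To obtain polynomial time, we use a discrete version of the random-perturbation bounds of Hazan and Jaakkola [10] and Hazan, Maji, and Jaakkola [11].

**Lemma 8 (Search subroutine).** *An unknown ideal of a known poset $Q$ can be found without error, in expected polynomial time, with at most $9\iota(Q)$ expected membership queries.*

*Proof.* Assume $\nu=|Q|\ge1$. Compute a partition into $w=w(Q)$ chains $C_1,\ldots,C_w$. An ideal $J$ is determined by the numbers $\theta_i(J)=|J\cap C_i|$. Take independent variables $\xi_{i,\theta}$, for $0\le\theta\le|C_i|$, with $\Pr[\xi=a]=2^{-a-1}$ for integers $a\ge0$. For a prefix $\sigma=(\theta_1,\ldots,\theta_i)$ realized by some ideal, define
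$$\Psi(\sigma)=\mathbb E\max_{J\text{ realizing }\sigma}\ \sum_{l>i}\xi_{l,\theta_l(J)}.$$
This is zero when $i=w$. Since $\mathbb E2^{\xi/2}=1/(2-\sqrt2)<2$, Jensen's inequality gives
$$\Psi(\varnothing)\le2\log\sum_J\mathbb E\,2^{\frac12\sum_l\xi_{l,\theta_l(J)}}\le2\iota(Q)+2w.$$
For $i<w$, with $\theta$ ranging over the realizable next values,
$$\Psi(\sigma)\ge\mathbb E\max_\theta\bigl(\xi_{i+1,\theta}+\Psi(\sigma\theta)\bigr)\ge\log\sum_\theta2^{\Psi(\sigma\theta)}-1.\tag{9}$$
The first inequality is Jensen's. For the second, write
$$\xi_{i+1,\theta}=\lfloor-\log(1-\mathrm e^{-\eta_\theta})\rfloor\ge-\log\eta_\theta-1,$$
where the $\eta_\theta$ are independent exponential variables of mean one. The minimum of $\eta_\theta2^{-\Psi(\sigma\theta)}$ has mean $1/\sum_\theta2^{\Psi(\sigma\theta)}$. Convexity of $-\log$ completes (9).

Process the chains in order. Given the prefix $\sigma$ found so far, estimate each $\Psi(\sigma\theta)$ by the mean of $12\nu^2(\nu+1)$ fresh samples. Up to a constant, the sampled objective is a sum of element weights, the $\theta$th element of $C_l$ having weight $\xi_{l,\theta}-\xi_{l,\theta-1}$. Its maximum over ideals with prescribed members and nonmembers is computable by minimum cut [20].

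There are at most $2\nu$ variables $\xi$, each with second moment $3$, so a sample has variance at most $12\nu^2$. The at most $\nu+1$ estimates are unbiased, and their largest absolute error has expectation at most one. Round them down to integers $a_\theta$, and apply (8) with $\pi_\theta\propto2^{a_\theta}$.

For the true next value $\theta$, the expected cost is at most $\Psi(\sigma)-\Psi(\sigma\theta)+5$. Here (9), estimation, and rounding each contribute one, and (8) contributes two. Summing over the chains gives $2\iota(Q)+7w\le9\iota(Q)$. ∎

**The algorithm.** Draw the levels $\ell(x)$ and process the elements in nonincreasing order of level. Maintain a working prompt containing $\mathcal D$ and every label found so far. To process an element $x$ of level $j$:

1. Form the set of $z\in Y_j$ for which $(x,z)$ is currently ambiguous. Its order is already known, and the elements with $x\not\preceq z$ form an ideal. Find this ideal by Lemma 8. Then treat the pairs $(z,x)$ dually.
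2. For each previously processed $z$, ask each of $(x,z)$ and $(z,x)$ that is still ambiguous.

**Theorem 9 (Optimal completion of every prompt).** *There is an absolute constant $C$ such that, for every prompt $\mathcal D$ and every $P\in\mathcal V(\mathcal D)$, the algorithm outputs $P$, runs in expected time polynomial in $n$, and asks at most*
$$C\log|\mathcal V(\mathcal D)|$$
*queries in expectation. For every prompt, this is within a factor $C$ of the best worst-target expected cost of any completion algorithm.*

*Proof.* By induction, all comparisons between processed elements are identified. This proves correctness. The ambiguity test and Lemma 8 give the running time.

When an element $x$ of level $j$ is processed, all labels within $Z_{j+1}$ are identified. The first poset searched in Step 1 is therefore an induced subposet of $Q_x$. Apply Lemma 8 and Proposition 6, once to $\mathcal D$ and once to its reversal. Step 1 costs at most $2\cdot9\cdot336L$ expected queries in total.

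Suppose Step 2 asks a pair $q$ while processing an element of level $j$. Then $q$ was ambiguous under $\mathcal D$. One endpoint has level $j$, and the other has level at least $j$. No other witness of $q$ belongs to $Y_j$, because after Step 1 its comparisons with both endpoints would be known.

Put $p_j=2^{-j-2-\lfloor j/5\rfloor}\le1/4$. Allowing for either choice of the later endpoint,
$$\Pr[\text{Step 2 asks }q]\le\sum_j4^{-j}(1-p_j)^{|W(q)|-2}\le2\sum_j4^{-j}\mathrm e^{-p_j|W(q)|}.$$
Group the ambiguous pairs according to $i/p_j<|W(q)|\le(i+1)/p_j$. Proposition 7 gives
$$\sum_q\mathrm e^{-p_j|W(q)|}\le12d\,p_j^{-3/2}\sum_{i\ge0}(i+1)^{3/2}\mathrm e^{-i}=O(2^{9j/5}d).$$
The total expected cost of Step 2 is consequently
$$O\Bigl(d\sum_{j\ge0}2^{-j/5}\Bigr)=O(d).\tag{10}$$
Since $d\le L$, the upper bound follows. Proposition 1 gives optimality. ∎

**Theorem 10 (Arbitrary background theories).** *There is an absolute constant $C'$ with the following property. For every $\mathcal D$ and $\mathcal B$, a zero-error algorithm identifies each target in $\mathcal V_{\mathcal B}(\mathcal D)$ with at most*
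$$\log|\mathcal V_{\mathcal B}(\mathcal D)|+C'd$$
*expected queries. Conversely, for every $\mathcal D$ there is a $\mathcal B$ with $|\mathcal V_{\mathcal B}(\mathcal D)|=d+1$ for which some target requires $d$ queries.*

*Proof.* We change only the subroutine in Step 1, using the candidate weighting of [7, 4]. Partition the searched poset into a minimum number of chains. On each chain in turn, let $\pi_\theta$ be the fraction of the remaining members of $\mathcal V_{\mathcal B}(\mathcal D)$ whose ideal meets it in $\theta$ elements. Discard the values of weight zero and apply (8).

Finding $\theta$ multiplies the number of remaining candidates by $\pi_\theta$. Over the whole run, the terms $\log(1/\pi_\theta)$ therefore sum to at most $\log|\mathcal V_{\mathcal B}(\mathcal D)|$. The additional two queries per chain total $O(d)$ in expectation by Proposition 6. Step 2 costs $O(d)$ by (10).

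For the converse, take a shattered set $E$ of size $d$. Then $P_E=\operatorname{TC}(R\cup E)$ is a completion, and no $q\in E$ belongs to $\operatorname{TC}(R\cup(E\setminus\{q\}))$. Each $q\in E$ is a cover of $P_E$, since paths to and from an intermediate element could not use $q$. Hence $P_E\setminus\{q\}$ is also a completion. Let $\mathcal B$ consist of $P_E$ and these $d$ posets. On target $P_E$, every pair of $E$ must be asked. ∎

## 8 Implications, Scope, and Limitations

**Consequences for benchmark design.** Theorem 9 gives $\log|\mathcal V(\mathcal D)|$ an operational meaning: up to a constant, it is the number of labels that a learner needs to request. It also provides a polynomial-time baseline for interactive poset tasks, without counting the completions. Theorem 3 shows that the uncertainty of single queries is not a substitute for this quantity. Under the uniform distribution, a predictor can have error below $\varepsilon$ on every query although the version space is arbitrarily large.

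**Scope of the conclusions.** The upper bounds hold in expectation for a target fixed in advance. Whether a deterministic algorithm can achieve $O(L)$ for every prompt is left open. The constants are large and have not been optimized. Theorem 10 bounds queries only, since its weights may be hard to compute. Theorem 9 does not imply the Kahn–Saks sorting bound, because a promise of linearity is a background theory rather than a prompt. We make no claim that a trained language model implements these algorithms.

**Novelty relative to prior work.** The model and the ambiguity test come from [2]. Insertion, weighted search, monotone selection, and random perturbation are existing tools, credited where they are used. The new results are Theorems 3, 9, and 10. The upper bounds depend on the product sampling inequality and the few-witness bound, which together charge the cost of all insertions to the original version space.

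## 9 Conclusion

The expected number of comparisons needed to complete an open-world prompt is, up to an absolute constant, the logarithm of the number of posets consistent with it. One efficient algorithm attains this for all prompts, even though some prompts offer no query that splits their completions in any fixed proportion.
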